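# Loss and Recovery of Mesh Independence in Newton Schwarz Iterative Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method with a fixed number of inner Schwarz iterations is known to converge locally on each fixed mesh. It is shown that, for undamped Newton steps and elliptic equations which are nonlinear in the gradient, the region of convergence can collapse as the mesh size $h$ decreases. For the minimal surface equation on an interval, Newton restricted additive Schwarz diverges from smooth initial errors of order $h$. For additive Schwarz on overlapping squares, with or without a coarse grid or conjugate gradients, the error gradient can grow to a negative power of $h$, and the Newton iteration for a suitable convex energy breaks down. In both examples, order $\log(1/h)$ inner iterations are necessary and sufficient for mesh independence.

It is then proved that gluing the local solutions with a $C^2$ partition of unity restores mesh independence with a single inner iteration. The setting is a smooth scalar quasilinear equation with a nondegenerate $C^{1,\beta}$ solution, discretized by linear elements on quasi-uniform meshes of a convex polytope in any dimension. The one-level result assumes a coercive linearization. The two-level result needs no symmetry or sign condition and is uniform in the number of subdomains. It assumes small subdomains with generous overlap, and a coarse mesh size below a fixed fraction of the overlap.

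**Key words.** Newton's method. Additive Schwarz. Restricted additive Schwarz. Mesh independence. Quasilinear elliptic equations. Schauder estimates.

**AMS subject classifications.** 65H10, 65N30, 65N55

## 1. Introduction and Preliminaries

The subject of this paper is the iterative solution of discretizations of

$$-\operatorname{div}a(x,u,\nabla u)+a_0(x,u,\nabla u)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^d$ is a bounded convex polytope. Let $V_h\subset H^1_0(\Omega)$ be the linear finite element space on a quasi-uniform simplicial mesh of size $h$, with nodal interpolant $I_h$. Write the Galerkin equations as $F(u)=0$. A Newton-iterative method computes

$$u^{(\ell+1)}=u^{(\ell)}-z^{(\ell)},\qquad \ell=0,1,\ldots, \tag{1.2}$$

where $z^{(\ell)}$ results from $m_\ell\ge1$ inner iterations, started at zero, for $F'(u^{(\ell)})y=F(u^{(\ell)})$.

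Arnal, Migallón, Penadés, and Szyld [2] proved local convergence of (1.2) with additive Schwarz (AS) and multiplicative Schwarz (MS) inner iterations, when the Jacobian is symmetric positive definite or an $M$-matrix. In the latter case they also treated restricted additive Schwarz (RAS) [7]. Their neighborhood of convergence comes from the equivalence of norms in finite dimensions [2, Remark 1.3], so its dependence on the mesh is left open. The exact Newton method obeys a mesh independence principle [1]. We ask whether the Newton Schwarz methods inherit it.

When $a$ is nonlinear in $\nabla u$, they need not. Newton's method requires pointwise control of the gradient, which the energy norm and the weighted max norms of Schwarz theory do not provide. We prove that RAS, AS, and MS can all fail for this reason (Theorems 3.2, 3.3, and 4.1). For RAS the cause is the jump at the interface. For AS it is less visible: the preconditioned Laplacian, which is positive definite on $H_0^1$, has negative eigenvalues on $W_0^{1,t}$ for $t$ near one.

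Our main positive result, Theorem 3.1, is that $C^2$ weights in place of the zero-one weights of RAS remove the difficulty. With a sufficiently rich coarse space, whose dimension is proportional to the number of subdomains, one inner iteration gives a radius and a rate of convergence independent of both $h$ and the number of subdomains. The Jacobian need not belong to either class of [2].

The closest results we know are those of Brown, Vassilevski, and Woodward [5] and of Kim, Pasciak, and Vassilevski [13]. They obtain mesh independence for diffusion coefficients depending on $u$, using multilevel inner iterations that converge in a norm controlling $\|u\|_\infty$. Energy methods apply to monotone or convex problems, with damping or with nonlinear local solves; see, e.g., [4], [6], [18]. We know of no earlier mesh independence theorem for (1.2) with boundedly many Schwarz iterations and a general dependence on $\nabla u$.

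For linear problems, the continuous interpretation of RAS is given in [10], and a partition of unity sweep with a multiplicative coarse correction is analyzed in the energy norm in [17]. Mesh dependence of Schwarz and multigrid bounds in other norms appears in [8], [15].

The remainder of this section fixes the assumptions and prepares a discrete Schauder estimate. We suppose that

- (i) problem (1.1) has a solution $u^*\in C^{1,\beta}(\overline\Omega)$, $0<\beta\le1$, and $a,a_0$ are $C^3$ near the set of points $(x,u^*(x),\nabla u^*(x))$, $x\in\overline\Omega$;
- (ii) the derivative of $a$ with respect to $\nabla u$ is uniformly elliptic on that set;
- (iii) the bilinear form $b_*$ of the linearization at $u^*$ has trivial kernel in $H_0^1(\Omega)$.

The linearization at any $u$ has the form

$$b(v,\varphi)=\int_\Omega (A\nabla v+a_1v)\cdot\nabla\varphi+(a_2\cdot\nabla v+a_3v)\varphi. \tag{1.3}$$

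Positive constants $c,C$ may change from line to line and never depend on $h$.

For $x\in\Omega$ and small $r$, put $\|f\|_{x,r}^2=r^{-d}\int_{\Omega\cap B_r(x)}|f|^2$. Let $\Xi(x,r)$ be the space of vectors that are normal to every facet of $\Omega$ meeting $B_r(x)$. Thus $\Xi(x,r)$ is $\mathbb R^d$, a line, or $\{0\}$. Define

$$E(v;x,r)=\min_{\xi\in\Xi(x,r)}\|\nabla v-\xi\|_{x,r}.$$

For $v\in V_h$ there is an affine function $q$, whose gradient is the minimizer and which vanishes on $\partial\Omega\cap B_{r/2}(x)$, such that

$$r^{-1}\|v-q\|_{x,r/2}+\|\nabla(v-q)\|_{x,r}\le CE(v;x,r). \tag{1.4}$$

Indeed, if $B_{r/2}(x)$ meets $\partial\Omega$, take $q=0$ on $\partial\Omega\cap B_r(x)$, extend $v-q$ by zero, and use Poincaré's inequality. Otherwise match the mean values on $B_{r/2}(x)$.

We also use the superapproximation property: if $v$ is affine on an element and $\chi\in C^2$, then on that element

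$$|\nabla(\chi v-I_h(\chi v))|\le Ch\big(\|\nabla\chi\|_\infty|\nabla v|+\|D^2\chi\|_\infty\max|v|\big). \tag{1.5}$$

Campanato estimates for finite elements are due to Dolzmann [9]. We need local versions up to the boundary, and prove them by the compactness method of [3]. Below, $A_0$ is a constant matrix satisfying the ellipticity and size bounds of $b_*$ up to a factor of two.

**LEMMA 1.1.** *There exist $\alpha_0\in(0,1)$ and $C_0$ such that for each $\sigma\in(0,1/4)$ there is $K\ge2$ with the following property. If $Kh\le r\le1/K$ and $v\in V_h$ satisfies*

$$\Big|\int A_0\nabla v\cdot\nabla\varphi\Big|\le\eta\, r^{d/2}\|\nabla\varphi\|_2$$

*for all $\varphi\in V_h$ supported in $B_r(x)$, then $E(v;x,\sigma r)\le C_0\sigma^{\alpha_0}E(v;x,r)+K\eta$.*

*Proof.* We first record the continuous estimate. Let $\mathcal C$ be a translate of a tangent cone of $\Omega$, possibly $\mathbb R^d$. Let $w$ vanish outside $\mathcal C$, solve $\operatorname{div}(A_0\nabla w)=0$ in $\mathcal C\cap B_{1/2}$, and satisfy $\|w\|_{H^1(B_{1/2})}\le C$. Since $|w|$ is a subsolution, $w$ is bounded in $B_{3/8}$.

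If $y$ lies on a face of codimension two, then $\mathcal C$ is contained in a wedge whose edge passes through $y$. In variables for which the equation is Laplace's, the opening of this wedge is at most $\pi/(1+\alpha_0)$, where $\alpha_0$ depends only on $\Omega$ and the bounds for $A_0$. Comparison with harmonic measure in the wedge gives $|w(x)|\le C|x-y|^{1+\alpha_0}$. Let $t$ be the distance to these faces, truncated at one. Interior estimates and reflection in a facet yield $|\nabla w|\le Ct^{\alpha_0}$ and $|D^2w|\le Ct^{\alpha_0-1}$ in $\mathcal C\cap B_{1/4}$. Hence $\nabla w$ is bounded in $C^{\alpha_0}$ there.

Suppose now that the lemma fails for some $\sigma$ along a sequence $K\to\infty$. Rescale to $x=0$, $r=1$, so that $h\to0$. Since $E(v;0,\sigma)\le\sigma^{-d/2}E(v;0,1)$, we may normalize $E(v;0,1)=1$, and then $\eta\to0$. Put $w_h=v-q$, with $q$ from (1.4), extended by zero.

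Along a subsequence, the domains converge to a cone $\mathcal C$, the matrices converge, the same facets meet $B_\sigma$, and $w_h\rightharpoonup w$ in $H^1(B_{1/2})$. Testing with interpolants of smooth functions shows that $w$ is as above. For $\psi\in C_c^\infty(B_{1/2})$, testing with $I_h(\psi w_h)$ and using (1.5) gives

$$\lim\int\psi A_0\nabla w_h\cdot\nabla w_h=-\int wA_0\nabla w\cdot\nabla\psi=\int\psi A_0\nabla w\cdot\nabla w.$$

Thus the gradients converge strongly in $L^2(B_{1/4})$.

On each facet $\nabla w$ is normal, and distinct facets meeting $B_\sigma$ have nonparallel normals. By Hölder continuity there is therefore $\xi\in\Xi(0,\sigma)$ with $|\nabla w-\xi|\le C\sigma^{\alpha_0}$ on $\mathcal C\cap B_\sigma$. Since $\nabla q+\xi\in\Xi(0,\sigma)$, we obtain $\limsup E(v;0,\sigma)\le C\sigma^{\alpha_0}$, with $C$ independent of $\sigma$. This is a contradiction if $C_0>C$. $\square$

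Fix $0<\alpha<\min(\alpha_0,\beta)$, then $\sigma$ with $C_0\sigma^{\alpha_0}\le\sigma^\alpha/2$, and the corresponding $K$. Define

$$[f]_{\alpha,h}=\operatorname*{ess\,sup}_{x,y}\frac{|f(x)-f(y)|}{(h+|x-y|)^\alpha},\qquad |f|_{\alpha,h}=\|f\|_\infty+[f]_{\alpha,h},\qquad \|v\|_X=|\nabla v|_{\alpha,h}.$$

We have $\|I_hw\|_X\le C\|w\|_{C^{1,\alpha}}$, so a ball of fixed radius in this norm contains the interpolants of a fixed ball of smooth functions.

A form (1.3) is called *admissible* if its coefficients are bounded in $|\cdot|_{\alpha,h}$ by a fixed large constant, and lie within a fixed small $L^\infty$ distance of those of $b_*$. By (ii) and (iii), $b_*$ is an injective compact perturbation of a coercive form. It therefore satisfies a uniform inf-sup condition on $V_h$ in the $H^1$ norm for $h\le h_0$; see, e.g., [16]. By perturbation, so does every admissible form.

**LEMMA 1.2.** *Let $b$ be admissible, $\gamma\in\{0,\alpha\}$, and $Kh\le R\le1/K$. Suppose that $v\in V_h$ satisfies*

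$$|b(v,\varphi)|\le f\,r^{\gamma+d/2}\|\nabla\varphi\|_2$$

*whenever $h\le r\le R$ and $\varphi\in V_h$ is supported in $B_r(x)$. Put $D=\|v\|_{x,R}+\|\nabla v\|_{x,R}$. Then*

$$E(v;x,r)\le Cr^\gamma\big(R^{-\gamma}E(v;x,R)+D+f\big),\qquad h\le r\le R.$$

*Moreover, $|\nabla v(x)|\le C(D+f)$ if $\gamma=\alpha$, and $|\nabla v(x)|\le C(D+f\log(1/h))$ if $\gamma=0$.*

*Proof.* Let $r_j=\sigma^jR$, and let $E_j,D_j$ be the quantities $E,D$ at radius $r_j$. Denote means over $\Omega\cap B_{r_j}(x)$ by bars, and take $A_0=\bar A$. The constant vector $\bar a_1\bar v$ integrates to zero against $\nabla\varphi$. Hence Poincaré's inequality gives, for $\varphi$ supported in $B_{r_j}(x)$,

$$\Big|b(v,\varphi)-\int A_0\nabla v\cdot\nabla\varphi\Big|\le Cr_j^{\alpha+d/2}D_j\|\nabla\varphi\|_2. \tag{1.6}$$

By Lemma 1.1, as long as $r_j\ge Kh$,

$$E_{j+1}\le\tfrac12\sigma^\alpha E_j+C(r_j^\alpha D_j+fr_j^\gamma). \tag{1.7}$$

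Put $M_j=|\bar v|+|\overline{\nabla v}|$. Then $D_j\le C(M_j+E_j)$ and $M_{j+1}\le M_j+C_1E_j+Cr_jD_j$. Consequently $Y_j=M_j+2C_1E_j$ satisfies

$$Y_{j+1}\le(1+Cr_j^\alpha)Y_j+Cfr_j^\gamma,$$

so that $D_j\le C(D+f\sum_{i<j}r_i^\gamma)$. For both values of $\gamma$ this implies $r_j^\alpha D_j\le Cr_j^\gamma(D+f)$, and (1.7) gives the bound for $E_j$. Every $r\in[h,R]$ is comparable to some $r_j\ge r$. Finally, $\nabla v$ is constant on elements, so $|\nabla v(x)|\le CD_j$ at the last radius. $\square$

We use the usual telescoping of means over dyadic radii. If $E(v;x,r)\le Qr^\alpha$ for $h\le r\le R$, then $\nabla v(x)$ is within $CQr^\alpha$ of its mean over $\Omega\cap B_r(x)$. If the same holds at $y$, with $|x-y|\le R/2$, then

$$|\nabla v(x)-\nabla v(y)|\le CQ(h+|x-y|)^\alpha. \tag{1.8}$$

**LEMMA 1.3.** *Assume (i)–(iii). For small $h$, $F$ has a zero $u_h^*$ with $\|u_h^*-u^*\|_X\le Ch^{\beta-\alpha}$. There is $r_0>0$, independent of $h$, such that if $u\in V_h$, $e=u-u_h^*$, and $\|e\|_X\le r_0$, then $F'(u)$ is admissible and $y=F'(u)^{-1}F(u)$ satisfies*

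$$\|e-y\|_X\le C\|e\|_X^2. \tag{1.9}$$

*Proof.* Let $b$ be admissible and $b(v,\varphi)=\int f\cdot\nabla\varphi+g\varphi$ on $V_h$. Constants may be subtracted from $f$. Thus Lemma 1.2 with $\gamma=\alpha$ and $R=1/K$, the inf-sup condition, and (1.8) give

$$\|v\|_X\le C(|f|_{\alpha,h}+\|g\|_\infty). \tag{1.10}$$

The norm $|\cdot|_{\alpha,h}$ is an algebra norm. By (i), the coefficients of $F'(u)$ therefore depend Lipschitz continuously on $u$ in these norms, and the Taylor remainders of $a,a_0$ are quadratic.

We have $\|I_hu^*-u^*\|_X\le Ch^{\beta-\alpha}$. By (1.10), the map $u\mapsto u-F'(I_hu^*)^{-1}F(u)$ is a contraction on a fixed ball about $I_hu^*$, and moves the center by at most $Ch^{\beta-\alpha}$. Its fixed point is $u_h^*$. Applying (1.10) to $F'(u)(e-y)=F'(u)e-F(u)+F(u_h^*)$ gives (1.9). $\square$

**REMARK 1.4.** By (1.9), the exact Newton method converges in a ball of radius independent of $h$. So does (1.2) whenever $\|z-y\|_X\le\|y\|_X/4$. By inverse inequalities, this accuracy is reached in $O(\log(1/h))$ steps by any inner iteration that converges at a rate independent of $h$ in the energy norm or the max norm.

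## 2. Additive Schwarz Methods

Let $\Omega_1,\ldots,\Omega_p$ be open subsets covering $\Omega$, and let $V_k$ consist of the functions in $V_h$ that vanish outside $\Omega_k$. A coarse space $V_0=V_H\subset V_h$, on a quasi-uniform mesh of size $H\ge h$, may be added. For a form $b$, define $P_kv\in V_k$ by

$$b(P_kv,\varphi)=b(v,\varphi),\qquad\varphi\in V_k.$$

The damped AS method has the iteration operator $T_\theta=I-\theta B_h$, where $B_h=\sum_kP_k$, with or without $k=0$. Given weights $\chi_k\ge0$ with $\sum_{k=1}^p\chi_k=1$, put

$$T_\chi v=v-\sum_{k=1}^pI_h(\chi_kP_kv)=\sum_{k=1}^pI_h\big(\chi_k(v-P_kv)\big).$$

RAS is the case in which all nodal weights are zero or one. A coarse correction followed by one weighted sweep has the iteration operator $T_\chi(I-P_0)$.

### 2.1. Instability of the Classical Method

In this subsection $\Omega=(0,1)^2$ and $b(v,\varphi)=\int\nabla v\cdot\nabla\varphi$. Divide $\Omega$ into $M\times M$ equal squares, $M\ge2$. The rectangles $\Omega_k$ are obtained by moving their interior sides outwards by $\delta$, where $0<\delta<1/(2M)$. The meshes resolve these rectangles. The decomposition, and the coarse space if present, remain fixed as $h\to0$.

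The spectrum of $B_h$ then lies in a compact subinterval of $(0,\infty)$ independent of $h$ [19]. The roots of the conjugate gradient polynomials lie in the same interval. Hence the next theorem applies both to damped AS and to conjugate gradients preconditioned by AS.

**THEOREM 2.1.** *In this setting, let $0<\theta_-\le\theta_+$. There exist $w\in C_c^\infty(\Omega)$ and $c_0>0$ such that, for $1\le n\le c_0\log(1/h)$ and all $\theta_1,\ldots,\theta_n\in[\theta_-,\theta_+]$,*

$$\Big\|\nabla\prod_{j=1}^n(I-\theta_jB_h)I_hw\Big\|_\infty\ge c_0\Big(\frac{c_0\log(1/h)}n\Big)^{n-1}.$$

*Proof. Step 1: the continuous operator.* In this proof $P_k$, $k\ge1$, denotes the projection onto $H_0^1(\Omega_k)$, and $B=\sum_kP_k$. The field $\nabla P_kv$ is obtained from $\nabla v|_{\Omega_k}$ by reflection to a torus, second order Riesz transforms, restriction, and extension by zero. These operations are bounded on $H^{1/4}$ and on $L^t$, $1<t<\infty$, with norm at most $Ct$ for $t\ge2$. The finite rank operator $P_0$ satisfies the same bounds. Thus $B$ acts on every $W_0^{1,t}$, and $b(Bv,\zeta)=b(v,B\zeta)$ for conjugate exponents.

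For smooth $w$, odd reflection also shows that $\nabla Bw$ is bounded. Put $v=\prod_j(I-\theta_jB)w$, and let $v_h$ be the discrete product in the theorem. The bounds just stated, Céa's lemma, and induction give

$$\|\nabla v\|_t\le C^nt^{n-1}\quad(t\ge2),\qquad\|\nabla(v-v_h)\|_2\le C^nh^{1/4}. \tag{2.1}$$

*Step 2: negative eigenvalues.* We construct a dual singular function, in the spirit of corner theory [12]. Take polar coordinates $(r,\vartheta)$ about the point obtained by shifting an interior vertex of the $M\times M$ grid by $(\delta,\delta)$. Four subdomains meet a small disk about this point. In that disk they coincide with

$$D_1=\{\pi/2<\vartheta<3\pi/2\},\quad D_2=\{\pi<\vartheta<2\pi\},\quad D_3=D_1\cap D_2,\quad D_4=\mathbb R^2.$$

Let $\lambda=1-\tau$ with $0<\tau\le1/2$. Let $s=r^{-\lambda}\Theta(\vartheta)$ be continuous off the origin and harmonic in each quadrant, with

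$$\Theta(0)=\Theta(\pi/2)=0,\qquad\Theta(\pi)=\Theta(3\pi/2)=1.$$

These values determine $s$, since $\sin(\lambda\pi/2)\ne0$. Moreover, $|\nabla s|\le Cr^{\tau-2}$ uniformly in $\tau$.

For $k=1,2,3$, let $s_k$ be the harmonic function on $D_k$, homogeneous of degree $-\lambda$, with the boundary values of $s$. Then $s_3=s$,

$$s_1=r^{-\lambda}\frac{\sin\lambda(\vartheta-\pi/2)}{\sin\lambda\pi},$$

and $s_2$ is the mirror image of $s_1$. Put $s_4=0$, and let $y_k=s-s_k$ on $D_k$ and $y_k=0$ elsewhere. Comparing values on the four rays gives

$$\sum_{k=1}^4y_k=\mu s,\qquad\mu=2-\frac1{2\sin(\pi\tau/2)}. \tag{2.2}$$

For small $\tau$ we have $\mu\le-1/(4\tau)$.

Let $\psi$ be a cutoff supported in the disk and equal to one near its center. The functions $\psi s$ and $\psi y_k$ belong to $W_0^{1,t'}(\Omega)$ and $W_0^{1,t'}(\Omega_k)$, respectively, whenever $t>2/\tau$ and $1/t+1/t'=1$. Hence $P_k(\psi s)=\psi y_k+f_k$, where $f_k\in H_0^1(\Omega_k)$ solves

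$$\Delta f_k=2\nabla\psi\cdot\nabla s_k+s_k\Delta\psi.$$

The right-hand side is bounded by $C/\tau$. Also $\|\nabla P_0(\psi s)\|_2\le C\|\nabla(\psi s)\|_1\le C/\tau$. It follows that $f=(B-\mu)(\psi s)$ belongs to $H_0^1$ and has norm at most $C/\tau$.

Since $B$ is self-adjoint and nonnegative on $H_0^1$, there is $g\in H_0^1$ with $(B-\mu)g=f$ and $\|\nabla g\|_2\le C_1$, uniformly for small $\tau$. Thus

$$\zeta=\psi s-g\qquad\text{satisfies}\qquad B\zeta=\mu\zeta.$$

We now choose $w$. The limit $s^0$ of $s$ as $\tau\to0$ vanishes on a quadrant but not identically, so it is not harmonic in the punctured plane. Hence some test function of unit energy, supported in an annulus, has positive pairing with $s^0$ in $b$. Shrinking this function by a factor $\rho$ preserves its energy and multiplies the pairing by $1/\rho$. We can therefore fix $w$, supported in a small annulus, with $\|\nabla w\|_2=1$ and $b(w,\psi s^0)\ge C_1+2$. Then $b(w,\zeta)\ge1$ for all $\tau$ below some $\tau_0$, and

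$$b(v,\zeta)=\prod_j(1-\theta_j\mu)\,b(w,\zeta)\ge\Big(\frac{\theta_-}{4\tau}\Big)^n. \tag{2.3}$$

*Step 3: passage to the mesh.* Write $\nabla\zeta=Z_1+Z_2$, where $Z_2$ is the restriction of $\nabla(\psi s)$ to $r<h^{1/8}$. With $t=4/\tau$, direct integration gives

$$\|Z_1\|_1\le C/\tau,\qquad\|Z_1\|_2\le Ch^{-1/8},\qquad\|Z_2\|_{t'}\le Ch^{\tau/16}/\tau.$$

By (2.1) and (2.3),

$$\Big(\frac{\theta_-}{4\tau}\Big)^n\le\frac C\tau\|\nabla v_h\|_\infty+C^nh^{1/8}+\Big(\frac C\tau\Big)^nh^{\tau/16}.$$

Take $\tau=C_2n/\log(1/h)$, so that $h^{1/8}\le h^{\tau/16}=e^{-C_2n/16}$. For $C_2$ large, the last two terms together are at most half of the left-hand side. The requirement $\tau\le\tau_0$ holds if $c_0$ is small, and the result follows. $\square$

**REMARK 2.2.** Step 2 produces an eigenfunction whenever $\mu<0$, which by (2.2) includes all $\tau\le0.16$. Hence, for every $\theta>0$, the continuous damped AS iteration diverges geometrically in $W^{1,13}$ from suitable smooth errors.

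### 2.2. Convergence for Smooth Weights

We return to general $\Omega$ and admissible $b$, and consider two conditions with parameters $\delta$ and $\Lambda$:

- (iv) $\chi_k\in C^2(\overline\Omega)$, $|D^j\chi_k|\le\Lambda\delta^{-j}$ for $j=1,2$, and $\Omega\cap B_\delta(x)\subset\Omega_k$ for all $x\in\operatorname{supp}\chi_k$;
- (v) $\operatorname{diam}\Omega_k\le\Lambda\delta$, and no point lies in more than $\Lambda$ subdomains.

No regularity of $\partial\Omega_k$ is required. For $g\in V_h$ put

$$Q(g)=\|\nabla g\|_\infty+\sup\{r^{-\alpha}E(g;x,r):x\in\Omega,\ \delta\le r\le1/K\}.$$

The next lemma says that one sweep extends a Hölder bound on scales above $\delta$ to all scales.

**LEMMA 2.3.** *Assume (iv) and (v). There are $\delta_0$ and $C$, independent of $h,\delta,p$, such that for $2Kh\le\delta\le\delta_0$ the operator $T_\chi$ is well defined and $\|T_\chi g\|_X\le CQ(g)$.*

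*Proof.* For small $\delta_0$, Poincaré's inequality makes $b$ uniformly coercive on each $V_k$, $k\ge1$. Write $Q=Q(g)$, fix $x_0\in\Omega$, and put $R=2(\Lambda+1)\delta$. Let $q$ be the affine function of (1.4) for $g$ on $B_R(x_0)$.

Consider the indices $k$ for which $\operatorname{supp}\chi_k$ meets $B_\delta(x_0)$. Each such $\Omega_k$ lies in $B_{R/2}(x_0)$ and has volume at least $c\delta^d$, so their number is bounded. Freezing coefficients as in (1.6), and subtracting the constant $\nabla q$, we find

$$|b(g,\varphi)|\le CQ\delta^{\alpha+d/2}\|\nabla\varphi\|_2,\qquad\varphi\in V_k.$$

Thus $\|\nabla P_kg\|_2\le CQ\delta^{\alpha+d/2}$. By (1.4), $v_k=g-P_kg$ satisfies

$$\delta^{-1}\|v_k-q\|_{x_0,R/2}+\|\nabla(v_k-q)\|_{x_0,R/2}\le CQ\delta^\alpha.$$

Since $b(v_k,\cdot)$ vanishes on $V_k$, Lemma 1.2 applies with $\gamma=\alpha$, $f=0$, and radius $\delta/2$, at every point within $\delta/2$ of $\operatorname{supp}\chi_k$. Together with telescoping and (1.8), it gives on that set

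$$|v_k-q|\le CQ\delta^{1+\alpha},\qquad|\nabla(v_k-q)|\le CQ\delta^\alpha,\qquad[\nabla v_k]_{\alpha,h}\le CQ.$$

By the product rule, $w_k=\chi_k(v_k-q)$ satisfies $\|\nabla w_k\|_\infty\le CQ\delta^\alpha$ and $[\nabla w_k]_{\alpha,h}\le CQ$. The same bounds hold for $I_hw_k$, because (1.5) gives

$$|\nabla(w_k-I_hw_k)|\le CQh\delta^{\alpha-1}\le CQh^\alpha.$$

On $\Omega\cap B_{\delta/2}(x_0)$ we have $T_\chi g=q+\sum_kI_hw_k$. This bounds $\nabla T_\chi g$ by $CQ$, and also its Hölder quotients at distances below $\delta/2$.

It further shows that $\nabla T_\chi g(x_0)$ is within $CQ\delta^\alpha$ of the mean of $\nabla g$ over $\Omega\cap B_R(x_0)$. For centers $x,y$ with $|x-y|\ge\delta/2$, these means differ by at most $CQ|x-y|^\alpha$. This follows by telescoping over radii at least $\delta$ if $|x-y|\le1/(2K)$, and from $\|\nabla g\|_\infty\le Q$ otherwise. $\square$

**THEOREM 2.4.** *Let $b$ be admissible, and assume (iv), (v), $\delta\le\delta_0$, and $h\le H\le\delta/(2K)$. Then*

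$$\|T_\chi(I-P_0)\|_X\le C(H/\delta)^{\alpha/2},$$

*with $C$ independent of $h,H,\delta$, and $p$.*

*Proof.* We may suppose $\delta_0\le h_0$. The form $b$ is also admissible for the coarse mesh, so $P_0$ exists. Let $\|v\|_X=1$. Subtracting an affine function on each coarse element shows that $\|v-I_Hv\|_{W^{1,\infty}}\le CH^\alpha$.

The function $w=I_Hv-P_0v\in V_H$ satisfies $b(w,\varphi)=b(I_Hv-v,\varphi)$ on $V_H$. Hence $\|w\|_{H^1}\le CH^\alpha$, and Lemma 1.2 applies on the coarse mesh with $\gamma=0$, $f=CH^\alpha$, and $R=1/K$. It gives

$$E(w;x,r)\le CH^\alpha\quad(H\le r\le1/K),\qquad\|\nabla w\|_\infty\le CH^\alpha\log(1/H).$$

Therefore

$$Q(v-P_0v)\le C(H/\delta)^\alpha+CH^\alpha\log(1/H)\le C(H/\delta)^{\alpha/2},$$

and Lemma 2.3 completes the proof. $\square$

For the one-level method, write $T_\chi(u)$ for the operator built from $F'(u)$.

**THEOREM 2.5.** *Assume (i)–(iv), with fixed subdomains and weights, and let $b_*$ be coercive on $H_0^1(\Omega)$. There exist $\kappa<1$, $C$, and $r_1>0$ such that, for small $h$ and all $n$,*

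$$\|T_\chi(u_n)\cdots T_\chi(u_1)\|_X\le C\kappa^n\qquad\text{whenever }\|u_j-u_h^*\|_X\le r_1,\ j=1,\ldots,n.$$

*Proof.* By coercivity, $\|g-P_kg\|_{H^1}\le C\|g\|_{H^1}$. Apply Lemma 1.2 on balls of the fixed radius $\min(\delta/2,1/K)$, and then the product rule and (1.5), as in Lemma 2.3 with $q=0$. This gives

$$\|T_\chi(u)g\|_X\le C\|g\|_{H^1}. \tag{2.4}$$

Let $Tg=\sum_k\chi_k(g-P_kg)$ be the continuous operator for $b_*$. If $h\to0$, $\|u-u_h^*\|_X\to0$, and $g_h\to g$ in $H^1$, then $T_\chi(u)g_h\to Tg$ in $H^1$, by Céa's lemma and (1.5). Moreover, a sequence that is bounded in $\|\cdot\|_X$ as $h\to0$ has a subsequence converging in $W^{1,\infty}$ to a $C^{1,\alpha}$ function. Hence (2.4) shows that $T$ maps $H_0^1$ boundedly into $C^{1,\alpha}$, and so is compact on $H_0^1$.

We show that $\rho(T)<1$ by the maximum principle, following the idea of [14]. Let $\mathcal L$ be the operator of $b_*$. Coercivity gives the weak maximum principle on $\Omega$ and on each $\Omega_k$, by testing with negative parts. The weak Harnack inequality then gives the strong one [11, Chapter 8]. The solution of $\mathcal L\omega=1$, with $\omega=1$ on $\partial\Omega$, is thus continuous and positive on $\overline\Omega$.

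Let $Tv=\lambda v$ with $\lambda\ne0$, normalized by $\max|v|/\omega=1$. For every real $\vartheta$, the function $\omega-\operatorname{Re}e^{i\vartheta}(v-P_kv)$ is a strict supersolution in $\Omega_k$ with nonnegative boundary values. Hence $|v-P_kv|<\omega$ in $\Omega_k$, and $|Tv|<\omega$ in $\Omega$. Since $|v|/\omega$ attains its maximum inside $\Omega$, we get $|\lambda|<1$.

Choose $\kappa\in(\rho(T),1)$. By the convergence and compactness statements above, and by (2.4) for the last factor, the norms of products of $n_0$ factors have upper limit at most $C\|T^{n_0-1}\|_{H^1}$ as $h,r_1\to0$. Fix $n_0$ so that this is less than $\kappa^{n_0}$, and then take $h$ and $r_1$ small. Splitting an arbitrary product into blocks of length $n_0$ proves the theorem. $\square$

## 3. Newton Additive Schwarz Methods

If the inner method has the iteration operator $T(u)$, then $z=(I-T(u)^m)y$, where $y$ is the exact Newton correction. With $e^{(\ell)}=u^{(\ell)}-u_h^*$ and $T_\ell=T(u^{(\ell)})$, this gives

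$$e^{(\ell+1)}=T_\ell^{m_\ell}e^{(\ell)}+(I-T_\ell^{m_\ell})(e^{(\ell)}-y^{(\ell)}). \tag{3.1}$$

We begin with the positive result.

**THEOREM 3.1.** *Assume (i)–(iv), and let $m_0,m_1,\ldots$ be any positive integers.*

*(1) Assume also (v), and use the inner iteration $T_\chi(I-P_0)$. There exist $\delta_0,c,r,C>0$, depending only on the problem, $\alpha$, $\Lambda$, and the regularity constants of the meshes, with the following property. If $\delta\le\delta_0$, $h\le H\le c\delta$, and $\|e^{(0)}\|_X\le r$, then (1.2) is well defined and*

$$\|e^{(\ell+1)}\|_X\le\big(4^{-m_\ell}+C\|e^{(\ell)}\|_X\big)\|e^{(\ell)}\|_X\le\tfrac12\|e^{(\ell)}\|_X.$$

*(2) Let the subdomains and weights be fixed, let $b_*$ be coercive, and use the inner iteration $T_\chi$. There exist $r,C>0$ and $\kappa<1$, independent of $h$, such that for small $h$ and $\|e^{(0)}\|_X\le r$, (1.2) is well defined and*

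$$\|e^{(\ell)}\|_X\le C\kappa^\ell\|e^{(0)}\|_X.$$

*Proof.* For (1), choose $c$ so that the bound in Theorem 2.4 is at most $1/4$. The first inequality follows from (3.1) and (1.9). The second follows by induction if $r\le r_0$ and $Cr\le1/4$.

For (2), as long as the iterates stay within $\min(r_0,r_1)$ of $u_h^*$, Theorem 2.5, (3.1), and (1.9) give

$$\|e^{(\ell)}\|_X\le C_1\kappa^\ell\|e^{(0)}\|_X+C_1\sum_{j<\ell}\kappa^{\ell-1-j}\|e^{(j)}\|_X^2.$$

For small $r$, induction yields $\|e^{(\ell)}\|_X\le2C_1\kappa^\ell\|e^{(0)}\|_X$, which also keeps the iterates in that ball. $\square$

In part (1), taking $H$ comparable to $c\delta$ gives a bounded number of coarse unknowns per subdomain.

We now show that zero-one weights do not suffice. In the next example the Jacobian is, at every $u$, both symmetric positive definite and an $M$-matrix. Theorem 3.1(2) applies to the same problem and subdomains with smooth weights.

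**THEOREM 3.2.** *Let $\Omega=(0,1)$, $a(\xi)=\xi/\sqrt{1+\xi^2}$, and $a_0=0$, so that $u^*=u_h^*=0$. Use a uniform mesh with an odd number $N=1/h$ of cells. Let $\Omega_1=(0,3/4)$ and $\Omega_2=(1/4,1)$, and let RAS assign the nodes to the left of $1/2$ to $\Omega_1$ and the others to $\Omega_2$. There exist $c,C>0$ such that the following holds for small $h$.*

*(1) If $u^{(0)}=\varepsilon I_h\sin2\pi x$ and $C4^{m_0}h\le\varepsilon\le c2^{-m_0}$, then $\|u^{(\ell)}\|_\infty\to\infty$, whatever $m_1,m_2,\ldots$ are.*

*(2) If $\|(u^{(0)})'\|_\infty\le ch$, then $u^{(\ell)}\to0$ for every sequence $m_\ell$.*

*Proof.* Let $g_i$ be the slopes of the current iterate, and put $r_i=(1+g_i^2)^{3/2}$. A solution of the linearized equations on an interval has a constant linearized flux $\Phi$. Its slopes are

$$g_i(\Phi)=-g_i^3+r_i\Phi.$$

In (1), all inner and outer iterates are odd about $1/2$, so the two local solutions have the same flux. Call the last $n=\lceil N/4\rceil$ cells outer; these are the cells on which $V_1$ vanishes. Let $R_o$ and $R_1$ be the sums of the $r_i$ over the outer and the remaining cells. Put $R=R_o+R_1$ and $\rho=R_o/R_1$.

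The boundary condition in the $j$th sweep reads

$$R_1\Phi_j+R_o\Phi_{j-1}=\sum_ig_i^3,\qquad\text{where }R_o\Phi_0=\sum_{\rm outer}(g_i+g_i^3).$$

Hence

$$\Phi_m=\Phi_*+(-\rho)^m(\Phi_0-\Phi_*),\qquad\Phi_*=R^{-1}\sum_ig_i^3. \tag{3.2}$$

The new iterate has the slopes $g_i(\Phi_m)$ on all cells but the middle one, where the slope is minus the sum of the others.

Call an odd iterate *trapped* if its slopes off the middle cell have one sign and their moduli have sum $S\ge10$. We claim that the next iterate is then trapped, with $S'\ge1.2S$, for every $m\ge1$.

We may assume that these slopes are nonnegative, so the middle slope is $-S$. Each half of the interval contributes $S/2$ to their sum. Thus

$$D:=-\sum_ig_i^3\ge\tfrac34S^3,\qquad0\le R_o\Phi_0\le S/2+S^3/8\le D/4.$$

Since $r_i\le\sqrt2(1+|g_i|^3)$, we have $R_o\le\sqrt2(n+S^3/8)$. By symmetry, $R_1-R_o\ge2n-4+S^3\ge\sqrt2R_o$. Hence $\rho\le\sqrt2-1$. Also $\rho\Phi_0\le(1+\rho)|\Phi_*|/4$, so (3.2) gives

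$$\Phi_m\le\Phi_*+\rho^2(\Phi_0-\Phi_*)\le-\Big(1-\rho^2-\frac{\rho(1+\rho)}4\Big)\frac DR\le-\frac{S^3}{2R}.$$

All new slopes off the middle cell are therefore negative.

Let $R'$ be the sum of the $r_i$ off the middle cell, so that $R\le R'+1.02S^3$. If $R'\ge S^3/5$, then

$$S'\ge R'S^3/(2R)\ge S^3/14\ge1.2S.$$

Otherwise $|\Phi_m|\ge0.4$. For $t\ge0$, the arithmetic-geometric mean inequality gives

$$t^3+0.4(1+t^2)^{3/2}\ge(t^3+0.1)+(0.6t^2+0.3)\ge0.4t+0.8t.$$

Summing over the cells, we again find $S'\ge1.2S$. This proves the claim. A trapped iterate has $\|u\|_\infty=hS/2$, so it leads to divergence.

It remains to examine the first step. For small $\varepsilon$ and $h$ we have $|g_i|\le2\pi\varepsilon$, $\Phi_0\ge c_1\varepsilon$, $|\Phi_*|\le C_1\varepsilon^3$, and $1/4\le\rho\le1$. If $\varepsilon\le c2^{-m_0}$ with $c$ small, (3.2) shows that the new slopes off the middle cell have one sign and modulus at least $c_14^{-m_0}\varepsilon/2$. For $\varepsilon\ge C4^{m_0}h$, the iterate $u^{(1)}$ is trapped. This proves (1).

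For (2), use the norm

$$\|v\|_h=\|v'\|_\infty+h^{-1}\|v'\|_1+C_2h^{-1}\|v\|_\infty.$$

When the $g_i$ are small, the RAS operator $T$ satisfies $\|Tv\|_\infty\le\frac34\|v\|_\infty$. The slopes of $Tv$ are at most $C\|v\|_\infty$ off the middle cell, and at most $2\|v\|_\infty/h$ on it. Hence $\|T\|_h\le7/8$ for $C_2$ large. The exact Newton error $e-y$ has the slopes $g_i(\Phi_*)$, so $\|e-y\|_h\le C\|e\|_h^3$. By (3.1), the method converges if $\|e^{(0)}\|_h$ is below a constant, and the hypothesis ensures this. $\square$

For fixed $m_0$, the radius of convergence is thus of exact order $h$. It is $O(h^{1/3})$ for all $m_0\le\frac13\log_2(1/h)-C$.

The example carries over to a square or cube with Dirichlet conditions on two opposite faces and natural conditions on the others, the arrangement used in [2, section 6]. With slab subdomains and a mesh layered along the planes $x_1=ih$, the one-dimensional local solutions solve the local problems, so the iterates are the same.

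The iterates of AS have no jumps, but Theorem 2.1 leads to a similar conclusion. By *Newton AS* we mean (1.2) with either of two inner methods: damped AS, with a fixed $\theta$ small enough that $T_\theta$ contracts the energy norm, or conjugate gradients preconditioned by AS.

**THEOREM 3.3.** *Consider Newton AS for the decomposition of section 2.1, with or without the coarse space. Let $a=\nabla W$ and $a_0=0$, where $W\in C^4$ has a positive definite Hessian and $W(\xi)=1+|\xi|^2/2$ for $|\xi|\le1$. There exist $w\in C_c^\infty(\Omega)$ and $c_1,\nu,C>0$ with the following properties.*

*(1) Let $W$ be defined on $|\xi|<2$ and tend to infinity as $|\xi|\to2$. Suppose that $m_\ell\le c_1\log(1/h)$ for all $\ell$. Then, for small $h$, there is $0<\varepsilon\le Ch^\nu$ such that the iteration started at $\varepsilon I_hw$ leaves the domain of $F$.*

*(2) Let $W$ be defined on $\mathbb R^2$, with $\log W$ convex and $\log W(\xi)\ge|\xi|^2$ for large $|\xi|$. Suppose that $2\le m_0\le c_1\log(1/h)$. Then, for each sufficiently small fixed $\varepsilon>0$ and all small $h$, the iteration started at $\varepsilon I_hw$ has $\|\nabla u^{(\ell)}\|_\infty>1$ for $1\le\ell\le c_\varepsilon\log^2(1/h)$, where $c_\varepsilon>0$.*

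*In both cases the exact Newton method converges from the same point in one step.*

*Proof.* On the set $\|\nabla u\|_\infty\le1$, $F$ is the discrete Laplacian, which gives the last assertion. On this set, $\ell$ steps of (1.2) apply a product as in Theorem 2.1, of degree $n_\ell=m_0+\cdots+m_{\ell-1}$. The factors do not change when the initial vector is scaled.

Take $w$ and $c_0$ from that theorem, and put $c_1=c_0/8$. Let $G_\ell$ be the max norm of the gradient of the $\ell$th iterate for the linear problem, started at $I_hw$.

For (1), let $L$ be the first index with $n_L\ge c_1\log(1/h)$. Then $L\le n_L\le2c_1\log(1/h)$, and $G_L\ge c_04^{n_L-1}$. Since $G_0\le C$, for small $h$ there is a last index $\ell\in\{1,\ldots,L\}$ with $G_\ell\ge2\max_{j<\ell}G_j$. After this index the running maximum at most doubles at each step, so

$$G_\ell\ge2^{-L}G_L\ge c\,2^{n_L}\ge ch^{-\nu},\qquad\nu=c_1\log2.$$

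Take $\varepsilon=2/G_\ell$. The iterates before the $\ell$th have gradients bounded by one, and $\|\nabla u^{(\ell)}\|_\infty=2$.

For (2), Theorem 2.1 gives $G_1\ge c\log(1/h)$. Put $J(u)=\int W(\nabla u)$. Considering a single element, we obtain

$$\log J(u^{(1)})\ge c\varepsilon^2\log^2(1/h)-C\log(1/h).$$

As a sum of log-convex functions, $J$ is log-convex. This means that $\langle F,v\rangle^2\le J\langle F'v,v\rangle$ for all $v$. Taking $v=y$ gives $\langle F,y\rangle\le J$. The inner iteration does not increase the energy norm of the error, so $\langle F,z\rangle\le2\langle F,y\rangle\le2J$. By convexity,

$$\log J(u-z)\ge\log J(u)-\langle F,z\rangle/J\ge\log J(u)-2.$$

Since $J(u)\le3/2$ when $\|\nabla u\|_\infty\le1$, the assertion follows. $\square$

An energy for part (1) is

$$W(\xi)=1+\frac{|\xi|^2}2+\frac{(|\xi|^2-1)_+^6}{4-|\xi|^2}.$$

One for part (2) is $e^{g(|\xi|)}$, where $g$ is a smooth continuation of $\log(1+t^2/2)$ beyond $t=1$, with $g''>0$ and $g(t)\ge t^2$ for large $t$.

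The proof of (1) also covers conjugate gradients stopped at a fixed relative tolerance for the preconditioned residual in the energy norm. For the linear problem, that rule is invariant under scaling and gives bounded $m_\ell$.

## 4. Newton Multiplicative Schwarz Methods

For two subdomains, the MS iteration operator is $T_{MS}=(I-P_2)(I-P_1)$. Here a reentrant corner of a subdomain is enough to destroy mesh independence.

**THEOREM 4.1.** *Let $\Omega=(0,1)^2$, $\Omega_1=(0,3/4)^2$, and $\Omega_2=\Omega\setminus[0,1/4]^2$. Let $W$ be as in Theorem 3.3(1), and let $w=\sin\pi x_1\sin\pi x_2$. For each fixed $m_0$ and each sufficiently small fixed $\varepsilon>0$, the first Newton MS iterate from $\varepsilon I_hw$ lies outside the domain of $F$ for all small $h$.*

*Proof.* The first step is the one for the Laplacian. As $h\to0$, it converges in $H^1$ to $\varepsilon(I-P_2)v$, where $v=(I-P_1)T_{MS}^{m_0-1}w$ and the projections are the continuous ones. It suffices to show that $(I-P_2)v$ is not Lipschitz continuous.

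Harmonic replacement preserves positive superharmonic functions. Hence $v$ is positive and superharmonic in $\Omega$, and harmonic in $\Omega_1$. It is not harmonic in $\Omega_2$, since otherwise it would vanish. Thus $P_2v>0$ in $\Omega_2$.

Near $(1/4,1/4)$, the function $P_2v$ is harmonic in a sector of opening $3\pi/2$ and vanishes on its sides. Hopf's lemma and the maximum principle give $P_2v\ge cr^{2/3}\sin(2\vartheta/3)$ there, with $\vartheta$ measured from one side. Since $v$ is smooth at the corner, $v-P_2v$ is not Lipschitz continuous. $\square$

## 5. Conclusions

For equations that are nonlinear in the gradient, the local convergence theory of Newton AS, RAS, and MS cannot in general be made uniform in the mesh. In the examples for RAS and AS, Theorems 3.2 and 3.3 together with Remark 1.4 show that uniformity costs order $\log(1/h)$ inner iterations. With $C^2$ weights one inner iteration is enough. The two-level method is then also scalable, without symmetry, definiteness, or a discrete maximum principle.

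The results have the following limits. They concern undamped Newton steps and exact local solvers. The AS and MS examples use specially chosen energies and are asymptotic; we have not estimated the mesh sizes at which the effects become visible. The two-level theorem requires $H\le c\delta$, and we do not know whether it holds with small overlap.
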